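# Why Is the Noise in Momentum SGD Bounded? Insights From a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2019) bound the risk of momentum SGD on the noisy quadratic model by the risk of the noiseless method plus an explicit steady state risk. The usual derivations of such a bound pass through infinite time. They need the characteristic roots to lie in the unit disk, and they then sum geometric series or solve equations for the stationary moments. We give a proof that needs none of these steps. Moving one term across the momentum recurrence produces a difference of squares that telescopes, and the bound follows by dropping two squares. The same argument gives the exact gap in the bound and covers critical damping and negative momentum. The companion theorem on exponential moving averages becomes a special case.

## 1 Introduction

Momentum can make an optimizer forget its initialization faster, but it also accumulates gradient noise. Zhang et al. (2019) quantified this tradeoff in a noisy quadratic model (NQM) and used it to explain why momentum helps at large batch sizes. Their main theorem (their Theorem 1) bounds the expected risk in each dimension at every step.

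The difficulty lies in one estimate. Noise injected $k$ steps ago enters the current iterate with some weight $u_k$, and one needs a sharp bound on $u_1^2+\dots+u_t^2$. The standard approach is to show that the infinite sum converges and then evaluate it. We bound the finite sum directly. Our contributions are as follows:

1. We prove the theorem, with its exact constant, from a one-line identity. The proof uses no matrices, transforms, stability criteria, limits or case distinctions, and it relies on no outside result.
2. We read off from the same identity the exact gap in the bound, and hence the sharpness of the constant.
3. We deduce their Theorem 2, on exponential moving averages, by a change of parameters. It originally had a separate proof of similar length.

## 2 Related Work

The original proof (Zhang et al., 2019, Appendices B and C) sets up a $3\times3$ recursion for second moments and reduces it to a scalar difference equation. It solves this equation by the Z-transform for two sets of initial conditions, sums three geometric series in the characteristic roots, and eliminates the roots from the result. Convergence of the series requires both roots to lie in the open unit disk.

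Several other works obtain the steady state. Thomas et al. (2020, Proposition 5) give the limiting risk with an asymptotic error term, and Liu et al. (2021) derive an equation for the stationary covariance. Mohammadi et al. (2022) combine the Jury stability criterion with the algebraic Lyapunov equation. Wu (2026) also uses the Jury conditions, on the way to the stationary variance of Nesterov's method.

The shortest earlier route we know treats the iterate as a second-order autoregression (see Brockwell and Davis, 1991). It begins by unrolling the recursion, as we do. It then (i) locates the roots in the unit disk, (ii) deduces that a stationary solution exists, (iii) derives and solves the three Yule–Walker equations, and (iv) compares the finite-time variance with the stationary one. Our proof replaces all four steps by one telescoping sum.

The algebra we use has classical precedents. Hoggatt (1977) gave a closed form for finite sums of squares of a general second-order recurrence, including a telescoping argument for the case $\beta=-1$ in our notation. The identity

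$$(x-\rho y)^2-(\rho x-y)^2=(1-\rho^2)(x^2-y^2)$$

underlies Schur's algorithm (Schur, 1917) and the energy balance of lattice filters (Gray and Markel, 1975). Our parametrization comes from that theory: $\rho$ and $-\beta$ below are the partial autocorrelations of the autoregression. In optimization, Orvieto (2023) used a Lyapunov function to avoid eigenvalue arguments for noiseless heavy ball, and Patsenker et al. (2023) discussed connections between weight averaging and momentum. We claim no novelty for the constant or for these ingredients. Our contribution is to arrange them into a direct proof in which the constant and the sign of the remainder appear in the same line.

## 3 Analysis of the Noisy Quadratic Model

### 3.1 Problem Setup

The coordinates of the NQM evolve separately, so we fix one and omit its index. It has curvature $h>0$, loss $\ell(\theta)=\frac12h\theta^2$ and gradient noise variance $c\ge0$. With batch size $B$, learning rate $\alpha>0$ and momentum $\beta$, the updates are

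$$
\begin{aligned}
m(t+1)&=\beta m(t)+h\theta(t)+\sqrt{c/B}\,\epsilon(t),\\
\theta(t+1)&=\theta(t)-\alpha m(t+1).
\end{aligned}\tag{1}
$$

The $\epsilon(t)$ are i.i.d. with mean zero and variance one. They are independent of $\theta(0)$, which has a finite second moment.

We take $m(0)=0$ and $\alpha h<2(1+\beta)$. Both conditions are implicit in the original theorem. The first is needed because the bound does not depend on $m(0)$. The second is needed whenever $c>0$. At $\alpha h=2(1+\beta)$ the steady state term below is undefined, and for larger $\alpha h$ it is negative, so the inequality fails at $t=0$. When $c=0$, eqn. (7) of the proof gives equality with the first term at every learning rate.

### 3.2 One Telescoping Sum Bounds the Risk of Momentum SGD

Define the weights

$$u_0=0,\qquad u_1=1,\qquad u_{k+1}=(1-\alpha h+\beta)u_k-\beta u_{k-1}\quad(k\ge1).\tag{2}$$

The following theorem is proved in Appendix A.

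**Theorem 1.** *Let $|\beta|<1$ and $0<\alpha h<2(1+\beta)$. For every $t\ge0$,*

$$
\mathbb E[\ell(\theta(t))]\le(u_{t+1}-\beta u_t)^2\,\mathbb E[\ell(\theta(0))]+\underbrace{\frac{(1+\beta)\alpha c}{2B(2\beta+2-\alpha h)(1-\beta)}}_{\text{steady state risk }R}.\tag{3}
$$

Zhang et al. assume $0\le\beta<1$ and $\beta\ne(1-\sqrt{\alpha h})^2$, which makes the roots $r_1,r_2$ of $x^2-(1-\alpha h+\beta)x+\beta$ distinct. Whether the roots are real or complex, the sequence $(r_1^k-r_2^k)/(r_1-r_2)$ satisfies (2) and therefore equals $u_k$. Hence

$$u_{t+1}-\beta u_t=\frac{(r_1^{t+1}-r_2^{t+1})-\beta(r_1^t-r_2^t)}{r_1-r_2},$$

and (3) is exactly their bound. The roots serve only to match notation.

The idea of the proof is to write $1-\alpha h+\beta=(1+\beta)\rho$. The condition on the learning rate becomes $|\rho|<1$, and the recurrence becomes

$$u_{k+1}-\rho\beta u_k=\rho u_k-\beta u_{k-1}.$$

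Thus advancing the quantity $u_k-\rho\beta u_{k-1}$ by one step moves the factor $\rho$ from its second term to its first. The cross term in its square is unchanged, so it cancels when consecutive squares are subtracted.

The proof discards only two squares. By eqn. (8), the right side of (3) exceeds the left side by exactly

$$R\left[(u_{t+1}-\rho\beta u_t)^2+(1-\rho^2)\beta^2u_t^2\right].$$

Eqn. (9) bounds $\sum_{k\le t}u_k^2$ uniformly in $t$, so $u_t\to0$. The risk therefore tends to $R$, and no smaller constant is possible in (3). In particular, stability is a consequence of the argument, whereas the derivations through the steady state need it as an input.

### 3.3 Exponential Moving Averages Are a Special Case

Now let $\theta(t)$ be plain SGD, that is, (1) with $\beta=0$. Its exponential moving average is

$$\tilde\theta(0)=\theta(0),\qquad\tilde\theta(t+1)=\gamma\tilde\theta(t)+(1-\gamma)\theta(t+1).$$

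**Theorem 2.** *Let $0\le\gamma<1$ and $0<\alpha h<2$. Put $r_1=1-\alpha h$, $r_2=\gamma$ and $v_k=\sum_{j=0}^{k-1}r_1^jr_2^{k-1-j}$. For every $t\ge0$,*

$$
\mathbb E[\ell(\tilde\theta(t))]\le(v_{t+1}-\gamma r_1v_t)^2\,\mathbb E[\ell(\theta(0))]+\frac{\alpha c}{2B(2-\alpha h)}\cdot\frac{(1-\gamma)(1+\gamma r_1)}{(1+\gamma)(1-\gamma r_1)}.\tag{4}
$$

For $r_1\ne r_2$ we have $v_k=(r_1^k-r_2^k)/(r_1-r_2)$, so this is Theorem 2 of Zhang et al. Appendix B shows that the averaged iterate is itself a momentum iterate, with learning rate $(1-\gamma)\alpha$ and momentum $\gamma(1-\alpha h)$. This momentum can be negative, which is why we stated Theorem 1 for all $|\beta|<1$.

## 4 Conclusion

The risk bound for momentum SGD on the NQM follows from unrolling the iteration and summing a difference of squares. One calculation treats the overdamped, critically damped and underdamped regimes together. It also identifies the slack in the bound and covers exponential moving averages.

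## References

P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Second edition, Springer, 1991.

A. H. Gray, Jr. and J. D. Markel. A normalized digital filter structure. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 23(3), 1975.

V. E. Hoggatt, Jr. A note on the summation of squares. *The Fibonacci Quarterly*, 15(4), 1977.

K. Liu, L. Ziyin and M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*, 2021. arXiv:2012.03636.

H. Mohammadi, M. Razaviyayn and M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

A. Orvieto. An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.

J. Patsenker, H. Li and Y. Kluger. Exponential weight averaging as damped harmonic motion. arXiv:2310.13854, 2023.

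I. Schur. Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind. *Journal für die reine und angewandte Mathematik*, 147, 1917.

V. Thomas, F. Pedregosa, B. van Merriënboer, P.-A. Manzagol, Y. Bengio and N. Le Roux. On the interplay between noise and curvature and its effect on optimization and generalization. *AISTATS*, 2020. arXiv:1906.07774.

W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

G. Zhang, L. Li, Z. Nado, J. Martens, S. Sachdeva, G. E. Dahl, C. J. Shallue and R. Grosse. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. *NeurIPS*, 2019. arXiv:1907.04164.

## A Proof of Theorem 1

**Unrolling.** Put $\xi_t=-\alpha\sqrt{c/B}\,\epsilon(t)$ and $\theta(-1)=\theta(0)$. Then $\alpha m(t)=\theta(t-1)-\theta(t)$ for all $t\ge0$, so (1) is equivalent to

$$\theta(t+1)=(1-\alpha h+\beta)\theta(t)-\beta\theta(t-1)+\xi_t.\tag{5}$$

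Its solution is

$$\theta(t)=(u_{t+1}-\beta u_t)\,\theta(0)+\sum_{k=1}^tu_k\,\xi_{t-k},\tag{6}$$

because the two sides agree at $t=0,1$ and, by (2), the right side satisfies (5) for $t\ge1$. The noise terms are centered and independent of each other and of $\theta(0)$. Therefore

$$\mathbb E[\ell(\theta(t))]=(u_{t+1}-\beta u_t)^2\,\mathbb E[\ell(\theta(0))]+\frac{h\alpha^2c}{2B}\sum_{k=1}^tu_k^2.\tag{7}$$

**Telescoping.** Let $\rho=1-\frac{\alpha h}{1+\beta}\in(-1,1)$ and $w_k=u_k-\rho\beta u_{k-1}$. Eqn. (2) gives $w_1=1$ and $w_{k+1}=\rho u_k-\beta u_{k-1}$, so

$$w_k^2-w_{k+1}^2=(1-\rho^2)\,(u_k^2-\beta^2u_{k-1}^2).$$

Summing over $k=1,\dots,t$ and using $u_0=0$, we get

$$(1-\rho^2)(1-\beta^2)\sum_{k=1}^tu_k^2=1-w_{t+1}^2-(1-\rho^2)\beta^2u_t^2\;\le\;1.\tag{8}$$

Since $1-\rho^2=\alpha h\,(2\beta+2-\alpha h)/(1+\beta)^2$, this says

$$\sum_{k=1}^tu_k^2\le\frac{1+\beta}{\alpha h\,(2\beta+2-\alpha h)(1-\beta)}.\tag{9}$$

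Substituting (9) into (7) gives (3). ∎

## B Proof of Theorem 2

Put $\tilde\theta(-1)=\tilde\theta(0)$, so that $(1-\gamma)\theta(t)=\tilde\theta(t)-\gamma\tilde\theta(t-1)$ for all $t\ge0$. Multiplying the SGD update $\theta(t+1)=r_1\theta(t)+\xi_t$ by $1-\gamma$ gives

$$\tilde\theta(t+1)=(r_1+\gamma)\,\tilde\theta(t)-\gamma r_1\,\tilde\theta(t-1)+(1-\gamma)\xi_t.$$

This is (5) with parameters $\alpha'=(1-\gamma)\alpha$ and $\beta'=\gamma r_1$, because $1-\alpha'h+\beta'=r_1+\gamma$. These parameters satisfy $\alpha'>0$, $|\beta'|<1$ and

$$2\beta'+2-\alpha'h=(1+\gamma)(2-\alpha h)>0,$$

so Theorem 1 applies. Its weights are the $v_k$, since $v_0=0$, $v_1=1$ and $v_{k+1}-r_1v_k=\gamma^k=\gamma(v_k-r_1v_{k-1})$ for $k\ge1$. Substituting $\alpha'$ and $\beta'$ into (3) gives (4). ∎
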